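# Minimax rates for infinite-dimensional central mean subspaces in function-on-function regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When both the predictor and the response are functions, sufficient dimension reduction (SDR) may require infinitely many sufficient predictors. We find the minimax rate for estimating the functional central mean subspace with no bound on its dimension. The predictor is assumed to have light tails, finite Fisher information, and polynomially decaying variances in a known basis. The regression has at least two bounded Fréchet derivatives, its average Fréchet derivative obeys a matching lower bound on the subspace, and the projection onto the subspace preserves smoothness. Under these conditions, a fixed finite set of weighted average derivatives is unbiased and exhaustive. This gives a polynomial minimax rate when the predictor law is known, or has independent coordinates with unknown marginals, although neither the regression nor its average Fréchet derivative can be estimated at a polynomial rate. When nothing further is known about the predictor law, the minimax rate is a power of $\log n$. One formula connects these cases through the error of a worst-case working model. The bounds match up to constants, except at boundary values of the smoothness parameters.

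*Key words and phrases.* Average Fréchet derivative, double robustness, exhaustiveness, functional central mean subspace, intrinsic dimension, minimax rate.

## 1. Introduction

Sufficient dimension reduction replaces a predictor $X$ by a projection $P_{\mathcal S}X$ that retains what $X$ says about a response $Y$ (Li (1991)), or about its conditional mean (Cook and Li (2002)). The dimension $q$ of the smallest such $\mathcal S$ is the intrinsic dimension. For a functional predictor, most methods descend from functional sliced inverse regression (Ferré and Yao (2003)). They keep $q$ fixed, and they restrict the law of $X$ by the linearity condition.

Lee and Li (2022) sought to remove both restrictions when $Y$ is also a function. They showed that the range of the average Fréchet derivative (AFD) recovers $\mathcal S$ without the linearity condition, and they stressed that $\mathcal S$ can be infinite-dimensional. Their error bounds allow $q$ to diverge, and can be polynomial in the sample size $n$. However, those bounds place the regression functionals in a reproducing kernel Hilbert space (RKHS), deteriorate with the smallest of the first $q$ eigengaps, and have no accompanying lower bound. Two questions remain. Can an infinite-dimensional reduction be estimated at a polynomial rate under ordinary smoothness? If so, can one still do without a model for the predictor?

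In this article, we answer yes to the first question and no to the second. We work under Assumptions 1 to 3 below. They require a light-tailed predictor with finite Fisher information, a regression with $r\ge2$ bounded derivatives, a matching lower bound for the AFD on $\mathcal S$, and a smooth projection $P_{\mathcal S}$. Suppose a working model gives the score of $X$ with error at most $\zeta$. Apart from boundary cases, the minimax squared error of the reduced predictor, for the least favorable working model, is of order

$$
n^{-\rho_1}+(\zeta a_n)^{2\rho_0}.
$$

Here $a_n$ is an explicit negative power of $\log n$, and $\rho_0,\rho_1>0$ are explicit. The first term is the rate for a known predictor law. Over a range of parameters it equals the rate for a *single* index. The second term is the price of not knowing that law. We also show that, if $q$ diverges at any speed, arbitrarily small fixed departures from a Gaussian predictor rule out every polynomial rate.

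Three lines of research are close to this work.

First, Chen et al. (2023) proved that functional sliced inverse regression attains the rate of Hall and Horowitz (2007), and that this rate is optimal. They assumed fixed $q$, linearity and coverage. For vector predictors and a scalar response, Huang, Tian and Lin (2023) gave lower bounds with diverging $q$, and showed that the inverse regression signal typically decays exponentially in $q$. Kundu and Wycoff (2025) studied gradient-based subspaces in Hilbert space when gradients are observed. We know of no earlier minimax rate for an infinite-dimensional dimension reduction subspace in nonlinear regression.

Second, estimating average derivatives through the score goes back to Härdle and Stoker (1989). Recent uses include Balasubramanian, Müller and Sriperumbudur (2025) for a functional single index, and Tian (2026) for SDR. Families of weighted average gradients were used in finite dimensions by Hristache et al. (2001) and Dalalyan, Juditsky and Spokoiny (2008). Our addition is that a fixed finite family captures infinitely many directions with a uniform constant. We also give a way to recover the subspace without estimating any operator consistently in operator norm.

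Third, logarithmic rates are familiar for estimating the regression itself (Meister (2016), Adcock, Maier and Parhi (2025), Liu (2026)). In those results, knowing the predictor law does not restore a polynomial rate. For the subspace, it does. This contrast is in the spirit of Robins and Ritov (1997). Our use of a neighborhood of a working model follows Balakrishnan, Kennedy and Wasserman (2023).

Section 2 defines the model, and Section 3 gives the population result. Section 4 constructs the estimator, and Section 5 states the rates. Section 6 discusses their scope. The Appendix contains the proofs.

## 2. Functional dimension reduction subspaces

We first describe the predictor, and then the regression and the target subspace.

### 2.1. The predictor and its score

Let $X$ and $Y$ take values in separable infinite-dimensional Hilbert spaces $\Omega_X$ and $\Omega_Y$. Fix a known orthonormal basis $(e_j)_{j\ge1}$ of $\Omega_X$. Put $\Lambda e_j=je_j$ and $\|u\|_t=\|\Lambda^tu\|$. Let $\Pi_k$ project onto the span of $e_1,\dots,e_k$. We write $D$ for the Fréchet derivative, $\partial_j$ for the derivative along $e_j$, and $|\cdot|$ for the Euclidean norm.

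Throughout, fix a constant $K\ge1$ and parameters

$$
\alpha>1,\qquad \beta>(\alpha+1)/2,\qquad 0\le\nu\le\alpha/2,\qquad r\in\{2,3,\dots\}.
$$

The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on these five numbers. All statements about rates are for sufficiently large $n$. Define the standardized coordinates $\xi_j=j^{\alpha/2}\langle X,e_j\rangle$.

**Assumption 1.** The following hold for every finite index set $\mathcal J$ and every finitely supported real sequence $v$.

(a) $E\exp(K^{-1}\sum_{j\in\mathcal J}\xi_j^2)\le e^{|\mathcal J|}$ and $E(\sum_jv_j\xi_j)^2\le K|v|^2$.

(b) There are functions $s_j=s_j(X)$, with $Es_j^4\le K$ and $E(\sum_jv_js_j)^2\le K|v|^2$, such that

$$
E\{\partial_jf(X)\}=j^{\alpha/2}E\{f(X)s_j\}\tag{1}
$$

for every continuously differentiable $f:\Omega_X\to\mathbb R$ whose derivative grows at most polynomially.

We call $s=(s_j)$ the *score*. It plays the role of the negative gradient of the log density, and part (b) bounds the Fisher information. The coordinates may be dependent, and no linearity or constant variance condition is involved. We write $\gamma$ for the law of $X$ when the $\xi_j$ are i.i.d. standard normal. Its score is $s_j=\xi_j$.

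### 2.2. The functional central mean subspace

Let $\mathcal M$ be the set of $r$ times continuously differentiable maps $f:\Omega_X\to\Omega_Y$ such that $\|f(0)\|\le K$ and, for all arguments,

$$
\|D^pf(x)[u_1,\dots,u_p]\|\le K\|u_1\|_{-\nu}\|u_2\|\cdots\|u_p\|,\qquad 1\le p\le r.
$$

**Assumption 2.** $E(Y\mid X)=m(X)$ for some $m\in\mathcal M$, and $E\{\|Y-m(X)\|^2\mid X\}\le K$.

The AFD is the operator $F=E\{Dm(X)^*Dm(X)\}$.

**Definition 1.** The *functional central mean subspace* is $\mathcal S=\overline{\operatorname{ran}}(F)$. Its projection is $P$, and $P^\perp=I-P$.

This takes the characterization in Theorem 4 of Lee and Li (2022) as the definition. Section 3 confirms that it has the usual meaning.

**Assumption 3.** (a) $\langle u,Fu\rangle\ge K^{-1}\|u\|_{-\nu}^2$ for all $u\in\mathcal S$. (b) $\|Pu\|_\beta\le K\|u\|_\beta$ for all $u$.

Part (a) is the signal strength condition. For $\nu=0$ it is a spectral gap at zero. For $\nu>0$, the regression smooths its input by $\nu$ orders and $F$ is compact. No gaps between nonzero eigenvalues are needed.

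Part (b) extends the usual smoothness condition on the indices. For a suitable $K$, it holds for the span of finitely many smooth functions and for its orthogonal complement. In the Fourier basis, it also holds for the functions with any given set of frequencies.

**Example 1.** Let $P$ be any projection satisfying (b), and let $Y=g(\Lambda^{-\nu}PX)+\varepsilon$, with $\varepsilon$ centered, square integrable and independent of $X$. Suppose that $g$ has bounded continuous derivatives of orders $1,\dots,r$, and that

$$
E\|Dg(\Lambda^{-\nu}PX)v\|^2\ge c\|v\|^2\quad\text{for all }v\in\operatorname{ran}(\Lambda^{-\nu}P).
$$

By duality and interpolation, $P$ is bounded in $\|\cdot\|_{-\nu}$. Hence Assumptions 2 and 3 hold for some $K$. One choice is $g(v)=v+g_0(v)$, with $g_0$ an arbitrary smooth map satisfying these derivative bounds and $\|Dg_0\|\le1/2$.

Let $\mathcal P$ be the class of laws of $(X,Y)$ satisfying Assumptions 1 to 3. It places no bound on $q=\dim\mathcal S$. We use the loss

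$$
\mathcal L(\hat P,P)=\sum_jj^{-\alpha}\|(\hat P-P)e_j\|^2 .
$$

Applying (1) to $f=\sum v_j\xi_j$ and using the Cauchy–Schwarz inequality gives

$$
E\Big(\sum_jv_j\xi_j\Big)^2\ge K^{-1}|v|^2.\tag{2}
$$

Thus $\mathcal L(\hat P,P)\asymp E\|\hat PX-PX\|^2$, where the expectation is over a new $X$. The loss is equivalent to the mean squared error of the reduced predictor, and $\mathcal L^{1/2}$ is a metric.

## 3. Weighted average Fréchet derivatives

The AFD is quadratic in $m$, and we show later that it cannot be estimated at a polynomial rate. We therefore replace it by an operator that is linear in $m$ and has the same null space. Given real weights $w_1,\dots,w_N$ on $\Omega_X$, define $A:\Omega_X\to\Omega_Y^N$ by

$$
Au=(A_1u,\dots,A_Nu),\qquad A_\ell u=E\{w_\ell(X)Dm(X)u\}.
$$

**Theorem 1.** *There are integers $k_0,N$, a constant $c_0>0$, and smooth compactly supported functions $w_1,\dots,w_N$ of $\Pi_{k_0}x$, all depending only on $(\alpha,K)$, with the following property. Under Assumptions 1(a), 2 and 3(a),*

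$$
AP^\perp=0,\qquad c_0\|Pu\|_{-\nu}\le\|Au\|\le K\|u\|_{-\nu}\quad\text{for all }u.\tag{3}
$$

*In particular, $\overline{\operatorname{ran}}(A^*)=\mathcal S$, so $A$ is unbiased and exhaustive.*

The weights do not need to resolve the directions of $\mathcal S$. They only need to isolate regions on which $Dm$ varies by a small constant, and finitely many such regions carry most of the law of $X$. We fix these weights from now on.

By (1), every $f\in\mathcal M$ satisfies

$$
E\{w_\ell\,\partial_jf\}=E\{f\,(j^{\alpha/2}w_\ell s_j-\partial_jw_\ell)\},\tag{4}
$$

with all functions evaluated at $X$. The same holds for any continuously differentiable $f$ with bounded derivative.

These facts justify Definition 1. Suppose $m(X)=g(P'X)$ almost surely, for a projection $P'$ and a link $g$ with bounded continuous derivative. Then (4) gives $A=AP'$, so $\mathcal S\subseteq\operatorname{ran}(P')$. Conversely, $Dm(x)P^\perp=0$ on the support of $X$. If that support is convex, $m(X)$ is therefore a function of $PX$.

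## 4. Sample estimation

We first estimate $A$, and then convert the estimate into a subspace. The data are $n$ i.i.d. fully observed copies of $(X,Y)$, and $E_n$ denotes an average over the part of the sample in use.

### 4.1. Estimation at the operator level

Let $s^0=(s_j^0)$ be a known sequence of functions, called the *working score*. For $\zeta\in[0,1]$, let $\mathcal P(s^0,\zeta)$ consist of the laws in $\mathcal P$ under which

$$
E(s_j^0)^4\le K,\qquad E\Big\{\sum_jv_j(s_j-s_j^0)\Big\}^2\le K\zeta^2|v|^2\quad\text{for all }j,v.
$$

A known predictor law corresponds to $\zeta=0$. At the other extreme, $\mathcal P(0,1)=\mathcal P$. Put

$$
a_n=(\log n)^{-\nu-r(\alpha-1)/2}.
$$

**Lemma 1.** *Under Assumptions 1(a) and 2, there is an estimator $\hat m\in\mathcal M$, based on half of the sample, such that $E\|\hat m(X)-m(X)\|^2\lesssim a_n^2$ for a new $X$.*

On the other half of the sample, we estimate $Ae_j$ by

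$$
\hat A_j=\Big(E_n\big[w_\ell\,\partial_j\hat m+(Y-\hat m)(j^{\alpha/2}w_\ell s_j^0-\partial_jw_\ell)\big]\Big)_{\ell\le N}.\tag{5}
$$

This has the form of the influence function for weighted average derivatives in Newey and Stoker (1993). When $\zeta=0$, one may take $\hat m=0$.

**Definition 2.** Let $\delta\in[0,1]$. Estimates $\hat A_j$, $j\le n^{1/(\alpha+2\nu)}$, are *$\delta$-accurate* if $\hat A_j-Ae_j=R_j+R_j'$, where

$$
E\|R_j\|^2\lesssim j^\alpha/n,\qquad E\sum_jj^{-\alpha}\|R_j'\|^2\lesssim\delta^2.
$$

**Proposition 1.** *The estimates (5) are $\zeta a_n$-accurate, uniformly over $\mathcal P(s^0,\zeta)$.*

### 4.2. Estimation of the subspace

When $q=\infty$ and $\nu=0$, no finite-rank operator approximates $A$ in norm, and truncating $A$ can destroy its spectral gap. We therefore work with two equations that determine $P$: $A(I-P)=0$, and $\Lambda^{-\nu}P=VA$ for some bounded $V$.

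Given $\delta$-accurate estimates, set

$$
J=\big\lfloor\min\{n^{1/(\alpha+2\nu)},\ \delta^{-2/(\alpha+2\nu-1)}\}\big\rfloor ,
$$

where negative powers of zero are infinite. Let $\hat Ae_j=\hat A_j$ for $j\le J$, and $\hat Ae_j=0$ otherwise. For $d=1,2,4,\dots$ with $d\le J$, define

$$
T_d=d\,\min\big\{(n/d^{\alpha+2\nu})^{1/(\alpha+2\beta+1)},\ (\delta^2d^{\alpha+2\nu-1})^{-1/(\alpha+2\beta)}\big\}\ \ge d.
$$

With the sum running over these $d$, put

$$
G_T=\{I+(\Lambda/T)^{2\beta}\}^{-1},\qquad G=\sum_dd^{-\alpha}\big(d^{2\nu}G_{T_d}+T_d^{2\nu}G_d\big).
$$

**Algorithm 1.**

1. Compute $\hat A$ and $G$.
2. Find a minimizer $(\hat U,\hat V)$ of
$$
Q(U,V)=\|(\Lambda^{-\nu}U-V\hat A)G^{1/2}\|_{\rm HS}^2+\|\hat A(I-U)G^{1/2}\|_{\rm HS}^2 .
$$
Here $U=\Pi_JU\Pi_J$ is self-adjoint, with $0\le U\le I$ and $\|\Lambda^\beta U\Lambda^{-\beta}\|\le K$. The operator $V:\Omega_Y^N\to\Pi_J\Omega_X$ satisfies $\|V\|\le1/c_0$.
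3. Return the projection $\hat P$ onto the eigenvectors of $\hat U$ with eigenvalue above $1/2$.

Only the restriction of $V$ to the range of $\hat A$ matters, so Step 2 is a convex program in matrices of size at most $J\times J$. The algorithm does not use $q$.

## 5. Asymptotic properties

We give the upper bound first, and then the matching lower bound and its consequences. Define

$$
\theta_1=\frac{2\beta}{\alpha+2\beta+1},\qquad \rho_1=\min\Big\{\theta_1,\frac{\alpha-1}{\alpha+2\nu}\Big\},
$$

$$
\theta_0=\frac{2\beta}{\alpha+2\beta},\qquad \rho_0=\min\Big\{\theta_0,\frac{\alpha-1}{\alpha+2\nu-1}\Big\}.
$$

We assume that neither minimum is a tie. If one is, the upper bounds below acquire a factor $1+\log J\lesssim\log n$, and the lower bounds are unchanged.

**Proposition 2.** *Under Assumptions 1 to 3, Algorithm 1 applied to $\delta$-accurate estimates satisfies $E\mathcal L(\hat P,P)\lesssim n^{-\rho_1}+\delta^{2\rho_0}$.*

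Propositions 1 and 2 immediately give the upper bound.

**Theorem 2.** *For every working score $s^0$ and every $\zeta\in[0,1]$, Algorithm 1 with the estimates (5) and $\delta=\zeta a_n$ satisfies*

$$
\sup_{\mathcal P(s^0,\zeta)}E\mathcal L(\hat P,P)\lesssim n^{-\rho_1}+(\zeta a_n)^{2\rho_0}.
$$

For a class $\mathcal Q$ of laws, let $\mathcal R_n(\mathcal Q)=\inf_{\tilde P}\sup_{\mathcal Q}E\mathcal L(\tilde P,P)$, where the infimum is over all estimators. In all lower bounds and optimality statements, $K$ is at least a constant $K_0(\alpha,\beta,\nu,r)$.

**Theorem 3.** *Suppose $K\ge K_0$.*

(a) *The laws in $\mathcal P$ with $X\sim\gamma$ have minimax risk at least $cn^{-\rho_1}$.*

(b) *For each large $n$ and each $\zeta\in[0,1]$, there is a working score $s^0$ such that*

$$
\mathcal R_n\{\mathcal P(s^0,\zeta)\}\gtrsim n^{-\rho_1}+(\zeta a_n)^{2\rho_0}.
$$

Since $\mathcal P(s^0,1)\subseteq\mathcal P=\mathcal P(0,1)$, the two theorems determine the minimax rates.

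**Corollary 1.** *If $K\ge K_0$, then, uniformly in $\zeta\in[0,1]$,*

$$
\sup_{s^0}\mathcal R_n\{\mathcal P(s^0,\zeta)\}\asymp n^{-\rho_1}+(\zeta a_n)^{2\rho_0},
\qquad
\mathcal R_n(\mathcal P)\asymp(\log n)^{-\{2\nu+r(\alpha-1)\}\rho_0}.
$$

We make three remarks. First, $n^{-\theta_1}$ is the fixed-$q$ rate of Hall and Horowitz (2007) and Chen et al. (2023), whose coefficient decay exponent corresponds to $\beta+1/2$. When $\rho_1=\theta_1$, as for $(\alpha,\beta,\nu)=(4,3,0)$, infinitely many indices under an unknown link cost no more in rate than one linear slope.

Second, take the Brownian decay $\alpha=2$, with $\beta=r=2$ and $\nu=0$. The minimax risk is of order $n^{-1/2}$ for a known predictor law, and $(\log n)^{-4/3}$ for an unknown one.

Third, no finite $r$ removes this gap. Nor do polynomially many unlabeled curves, since even $n^C$ labeled observations leave the logarithmic order unchanged.

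The predictor law need not be known for the polynomial rate to hold. A structural model can suffice.

**Theorem 4.** (a) *Over the laws in $\mathcal P$ whose coordinates $\xi_j$ are independent, with unknown marginals, there is an estimator with risk $O(n^{-\rho_1})$.*

(b) *Over the laws in $\mathcal P$ with $X$ centered Gaussian and unknown covariance, there is an estimator with risk $O(n^{-\rho_1}+n^{-(\alpha+2\nu-1)\rho_0})$. This is $O(n^{-\rho_1})$ if $\alpha+2\nu\ge2$.*

By Theorem 3(a), $n^{-\rho_1}$ cannot be improved in either class. Part (a) allows predictors that violate the linearity condition, and it needs no smoothness of the marginals beyond Assumption 1.

The working score in Theorem 3(b) is least favorable and depends on $n$. The last result shows that the same obstruction is present next to the fixed law $\gamma$, as soon as $q$ diverges.

**Theorem 5.** *Suppose $K\ge K_0$, and let $q_n\to\infty$ arbitrarily slowly.*

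(a) *Let $s^0$ be the score of $\gamma$, and let $\zeta\in(0,1]$. Consider the laws in $\mathcal P(s^0,\zeta)$ with $q\le q_n$, under which $X$ has a density between $1-\zeta$ and $1+\zeta$ with respect to $\gamma$. Their minimax risk is at least $\zeta^{2\theta_0}n^{-o(1)}$, uniformly in $\zeta$.*

(b) *Over the laws in $\mathcal P$ with $X\sim\gamma$ and $q\le q_n$, the minimax squared errors for $m$ in $L_2(\gamma)$, and for $F$ in operator norm, are both at least $n^{-o(1)}$.*

Thus, for a known Gaussian predictor, the range of the AFD can be estimated at a polynomial rate while the AFD itself cannot.

## 6. Discussion

We first compare our results with those of Lee and Li (2022).

(a) They estimate the regression, then the AFD, and then apply a perturbation bound. By Theorem 5(b), an analysis through the operator norm error of the AFD cannot give a polynomial rate over our class, even for a known predictor law.

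(b) Our lower bounds do not contradict their Theorem 7, which assumes an RKHS source condition. They show that such a condition cannot be relaxed to finitely many bounded derivatives. With diverging $q$ and only that much smoothness, a polynomial rate needs further information about the predictor law.

(c) Replacing $Y$ by its kernel embedding $\kappa_Y(\cdot,Y)$ turns $F$ into their AFD for the functional central subspace. Our upper bounds then apply to that subspace, provided Assumptions 2 and 3 hold for the embedded response. Our lower bounds are proved for the central mean subspace.

We next note the limits of the theory.

(a) The estimators use the basis, the class parameters and, in Theorem 2, the value of $\zeta$. We do not treat adaptation or discretely observed curves. The number of weights is fixed but may be large, and we make no claim about finite-sample performance.

(b) By (3), $A$ is injective on $\mathcal S$. Hence $q=\infty$ is compatible with our assumptions only if the response is infinite-dimensional. The phenomenon is specific to function-on-function regression.

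## Appendix: Proofs

### A.1. Proof of Theorem 1

Let $\eta=1/(10K^3)$. Since $E\xi_j^2\le K$, there are $k_0$ and $R$, depending only on $(\alpha,K)$, such that $E\|X-\Pi_{k_0}X\|\le\eta$ and $\Pr(\|X\|>R)\le\eta$. On $\Pi_{k_0}\Omega_X$, choose finitely many smooth functions $w_\ell\ge0$, each supported in a ball of radius $\eta$ about a point $x_\ell$. Choose them so that $\sum_\ell w_\ell\le1$, with equality on the ball of radius $R$.

If $u\perp\mathcal S$, then $E\|Dm(X)u\|^2=0$, so $Au=0$. Also $\|Au\|\le\sum_\ell\|A_\ell u\|\le K\|u\|_{-\nu}$ for every $u$.

Now let $u\in\mathcal S$ with $\|u\|_{-\nu}=1$, and put $g(x)=Dm(x)u$. This map is bounded by $K$ and is $K$-Lipschitz. By Assumption 3(a),

$$
E\|g(X)\|\ge K^{-1}E\|g(X)\|^2\ge K^{-2}.
$$

Comparing $g(X)$ with $g(x_\ell)$ twice gives

$$
\|A_\ell u\|\ge E\{w_\ell\|g(X)\|\}-2KE\{w_\ell\|X-x_\ell\|\}.
$$

We have $\sum_\ell E\{w_\ell\|X-x_\ell\|\}\le2\eta$. Summing over $\ell$ therefore yields

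$$
\sum_\ell\|A_\ell u\|\ge K^{-2}-K\eta-4K\eta=(2K^2)^{-1}.
$$

Since $A=AP$, (3) follows with $c_0=(2K^2\sqrt N)^{-1}$. ∎

### A.2. Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Let $k=\lfloor c_1\log n\rfloor$. Tile the space of $(\xi_1,\dots,\xi_k)$ by boxes whose $j$th side is $(j/k)^{\alpha/2+\nu}$. Retain the boxes that meet the ball of radius $\sqrt{2Kk}$. By Assumption 1(a), they carry probability at least $1-e^{-k}$.

The retained boxes lie in a ball of radius $(1+\sqrt{2K})\sqrt k$, whose volume is at most $e^{Ck}$. Each box has volume at least $e^{-(\alpha/2+\nu)k}$. For small $c_1$, there are thus at most $n^{1/8}$ of them.

For $x$ in a retained box with center $x_0\in\Pi_k\Omega_X$, put $h=\Pi_{k^r}x-x_0$. Let $\mathcal Tf(x)$ be the Taylor polynomial of $f$ of degree $r-1$ at $x_0$, evaluated at $x_0+h$. Off the retained boxes, set $\mathcal Tf=0$. For $f\in\mathcal M$, the error $\|f(x)-\mathcal Tf(x)\|$ is at most

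$$
K\|x-\Pi_{k^r}x\|_{-\nu}+K\|h\|_{-\nu}\|h\|^{r-1}
$$

on the retained boxes, and at most $K(1+\|x\|)$ elsewhere.

The side lengths give $\|\Pi_kh\|^2\le k^{1-\alpha}$ and $\|\Pi_kh\|_{-\nu}^2\le k^{1-\alpha-2\nu}$. By Minkowski's inequality, the remaining coordinates of $h$ contribute the same orders in every fixed moment. Also $E\|X-\Pi_{k^r}X\|_{-\nu}^2\lesssim k^{r(1-\alpha-2\nu)}$. Hence

$$
\sup_{f\in\mathcal M}E\|f(X)-\mathcal Tf(X)\|^2\lesssim k^{-2\nu-r(\alpha-1)}+e^{-k/2}\lesssim a_n^2.\tag{6}
$$

Write $\mathcal Tf=B_f\Psi$, where the vector $\Psi$ lists the products of the box indicators with the ordered monomials in $h$ of degree below $r$. Then $E|\Psi|^4\lesssim1$ and $E(\|Y\|^2|\Psi|^2)\lesssim1$. There are $O(n^{1/8}k^{r(r-1)})$ coefficients, each of norm $O(\sqrt k)$. So $\|B_f\|_{\rm HS}^2\lesssim n^{1/4}$.

Let $\hat m$ minimize $E_n\|Y-\mathcal Tf(X)\|^2$ to within $1/n$, over a countable subset of $\mathcal M$ whose operators $B_f$ are dense among all the $B_f$. Up to a term free of $f$, the criterion equals

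$$
\operatorname{tr}\{B_fE_n(\Psi\Psi^{\mathsf T})B_f^*\}-2\langle B_f,E_n(Y\otimes\Psi)\rangle_{\rm HS}.
$$

Both sample moments have mean Hilbert–Schmidt error $O(n^{-1/2})$. The expected uniform deviation of this expression from its mean is therefore $O(n^{-1/4})$. It follows that

$$
E\|\mathcal T\hat m(X)-m(X)\|^2\le E\|\mathcal Tm(X)-m(X)\|^2+Cn^{-1/4}.
$$

Applying (6) to $m$ and to $\hat m$ finishes the proof. ∎

We use the following form of Bessel's inequality. If $E(\sum v_jZ_j)^2\le\tau^2|v|^2$ for all $v$, then every square-integrable Hilbert-valued $g$ satisfies

$$
\sum_j\|E(gZ_j)\|^2\le\tau^2E\|g\|^2.\tag{7}
$$

For real $g$ this follows from duality and the Cauchy–Schwarz inequality. The general case follows by summing over the coordinates of $g$.

*Proof of Proposition 1.* Condition on $\hat m$. Applying (4) to $m$ and to $\hat m$ shows that the conditional bias of $\hat A_j$ is

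$$
R_j'=j^{\alpha/2}\big(E\{w_\ell(m-\hat m)(s_j^0-s_j)\mid\hat m\}\big)_{\ell\le N}.
$$

By (7) and Lemma 1, $E\sum_jj^{-\alpha}\|R_j'\|^2\lesssim\zeta^2a_n^2$.

We have $\|\partial_j\hat m\|\le K$, $\|m(x)-\hat m(x)\|\le2K(1+\|x\|)$ and $E(s_j^0)^4\le K$. Each summand in (5) thus has second moment $O(j^\alpha)$. The centered part $R_j$ therefore satisfies $E\|R_j\|^2\lesssim j^\alpha/n$. ∎

### A.3. Proof of Proposition 2

*Step 1: A weighted norm inequality.* Let $W$ be self-adjoint, with norm at most $C_1$ in both $\|\cdot\|$ and $\|\cdot\|_\beta$. Since

$$
\|G_T^{-1/2}u\|^2=\|u\|^2+T^{-2\beta}\|u\|_\beta^2,
$$

we have $\|G_T^{-1/2}WG_T^{1/2}\|\le C_1$. Hence $WG_TW\le C_1^2G_T$. This inequality is preserved under positive mixtures in $T$. For every bounded $B$, it follows that

$$
\|BWG^{1/2}\|_{\rm HS}\le C_1\|BG^{1/2}\|_{\rm HS}.\tag{8}
$$

The same holds with $\Lambda^{-\alpha}$ in place of $G$, because $\Lambda^{-\alpha}=c\int_0^\infty G_TT^{-\alpha-1}\,dT$. We apply these bounds to $W=P$, $P^\perp$ and $I-\hat U$, with $C_1=K+1$.

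*Step 2: The stochastic error.* Let $\Delta=\hat A-A$ and $\epsilon=\|\Delta G^{1/2}\|_{\rm HS}$. For $j>J$, (3) gives $\|\Delta e_j\|\le Kj^{-\nu}$. Assign these columns to $R_j$ if the first term attains the minimum defining $J$, and to $R_j'$ otherwise. The bounds of Definition 2 then hold over all $j\ge1$.

Since $2\beta>\alpha+1$, for $T\ge1$ we obtain

$$
E\|\Delta G_T^{1/2}\|_{\rm HS}^2\lesssim\sigma(T):=T^{\alpha+1}/n+\delta^2T^\alpha.
$$

The ratio $\sigma(T)/T^{2\nu}$ is nondecreasing because $2\nu\le\alpha$. Together with the definition of $T_d$, this gives

$$
T_d^{2\nu}\sigma(d)\le d^{2\nu}\sigma(T_d)\le2d\,(d/T_d)^{2\beta}.
$$

Therefore $E\epsilon^2\lesssim\mathcal E$, where

$$
\mathcal E:=\sum_dd^{1-\alpha}(d/T_d)^{2\beta}\le\sum_dd^{1-\alpha}\big\{(d^{\alpha+2\nu}/n)^{\theta_1}+(\delta^2d^{\alpha+2\nu-1})^{\theta_0}\big\}.
$$

The right side consists of two geometric series. Each is bounded by a constant multiple of its first or last term, so

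$$
\mathcal E+J^{1-\alpha}\lesssim n^{-\rho_1}+\delta^{2\rho_0}.\tag{9}
$$

In a tie, the corresponding series has at most $1+\log_2J$ equal terms.

*Step 3: The convex program.* By (3), there is an operator $V_0$ with $V_0A=\Lambda^{-\nu}P$ and $\|V_0\|\le1/c_0$. The pair $(\Pi_JP\Pi_J,\Pi_JV_0)$ is feasible. Its two residual operators are $-\Pi_JV_0\Delta\Pi_J$ and $\Delta P^\perp\Pi_J$. As $\Pi_J$ commutes with $G$, (8) shows that $Q(\hat U,\hat V)\lesssim\epsilon^2$.

Replacing $\hat A$ by $A$, and using (8) again, we get

$$
\|(\Lambda^{-\nu}\hat U-\hat VA)G^{1/2}\|_{\rm HS}+\|A(I-\hat U)G^{1/2}\|_{\rm HS}\lesssim\epsilon .
$$

Put $B_1=P^\perp\hat U$ and $B_2=P(I-\hat U)$, so that $\hat U-P=B_1-B_2$. In the first term, insert $P^\perp$ by (8), use $AP^\perp=0$, and take adjoints. In the second term, use (3). This yields

$$
\|G^{1/2}B_1\Lambda^{-\nu}\|_{\rm HS}+\|\Lambda^{-\nu}B_2G^{1/2}\|_{\rm HS}\lesssim\epsilon.\tag{10}
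$$

*Step 4: Interpolation.* Both $B_1$ and $B_2$ are bounded in $\|\cdot\|_\beta$. We use the elementary inequalities $1\le(1+x^{2\beta})^{-1}+x^{2\beta}$ and $1\le x^{-2\nu}+x^{2\beta}$, with $x=j/T_d$. For $d\le i<2d$, they give

$$
\|B_1e_i\|^2\le\|G_{T_d}^{1/2}B_1e_i\|^2+C(d/T_d)^{2\beta},
$$

$$
\|B_2e_i\|^2\le T_d^{2\nu}\|B_2e_i\|_{-\nu}^2+C(d/T_d)^{2\beta}.
$$

For such $i$, the definition of $G$ implies $i^{-\alpha}G_{T_d}\le4^\nu i^{-2\nu}G$ and $i^{-\alpha}T_d^{2\nu}\lesssim\langle e_i,Ge_i\rangle$. Multiply the two displays by $i^{-\alpha}$, sum over $i\le J$, and apply (10). The indices $i>J$ contribute $O(J^{1-\alpha})$. Hence

$$
\mathcal L(\hat U,P)\lesssim\epsilon^2+\mathcal E+J^{1-\alpha}.
$$

*Step 5: Rounding.* For all $u$, we have $\|\hat Pu\|\le2\|\hat Uu\|$ and $\|(I-\hat P)u\|\le2\|(I-\hat U)u\|$. Since $\hat P-P=\hat PP^\perp-(I-\hat P)P$,

$$
\|(\hat P-P)u\|\le2\|(\hat U-P)P^\perp u\|+2\|(\hat U-P)Pu\|.
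$$

Step 1, with the weight $\Lambda^{-\alpha}$, now gives $\mathcal L(\hat P,P)\lesssim\mathcal L(\hat U,P)$. Take expectations and use (9). ∎

### A.4. Proof of Theorem 3

We use Fano's inequality and Le Cam's method for mixtures (Tsybakov (2009), Chapter 2). Finite-dimensional responses are embedded isometrically in $\Omega_Y$.

*A family of subspaces.* Let $d\ge1$ and $T\ge2d$ be integers. Put $\mathcal D=\{d,\dots,2d-1\}$, and let $\Pi_{\mathcal D}$ be the corresponding coordinate projection. Let $B$ map the span of these coordinates into the span of $e_T,\dots,e_{2T-1}$, with $\|B\|\le(d/T)^\beta$. Define

$$
m_B(x)=d^{-\nu}(\Pi_{\mathcal D}+B^*)x .
$$

Its central mean subspace is the graph of $B$, with projection

$$
P_B=\begin{pmatrix}I\\B\end{pmatrix}(I+B^*B)^{-1}\begin{pmatrix}I&B^*\end{pmatrix}.
$$

Since $\nu\le\beta$, we have $\|m_B(u)\|\le2^{\nu+1}\|u\|_{-\nu}$. On the graph, $\|m_B(u)\|\ge d^{-\nu}\|u\|\ge\|u\|_{-\nu}$. The diagonal blocks of $P_B$ have norm at most $1$, and the off-diagonal blocks have norm at most $\|B\|$. Hence $\|\Lambda^\beta P_B\Lambda^{-\beta}\|\le2^{\beta+2}$. So $m_B\in\mathcal M$, and Assumption 3 holds.

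For two such maps,

$$
\begin{pmatrix}-B'&I\end{pmatrix}(P_B-P_{B'})\Pi_{\mathcal D}=(B-B')(I+B^*B)^{-1}.
$$

As $\|B\|,\|B'\|\le1$, this gives

$$
\mathcal L(P_B,P_{B'})\ge(2d)^{-\alpha}\|B-B'\|_{\rm HS}^2/8.\tag{11}
$$

*Proof of (a).* A uniformly random $T\times d$ sign matrix $W$ has $E\|W\|\lesssim\sqrt T$ (Vershynin (2018), Section 4.4). So at least half of all sign matrices have $\|W\|\le C\sqrt T$. A Hamming ball of radius $dT/4$ contains a fraction at most $e^{-dT/8}$ of all sign matrices. We can therefore select $e^{dT/8}/2$ or more matrices with $\|W\|\le C\sqrt T$ that differ pairwise in at least $dT/4$ entries.

For a small constant $\tau$, put $B=\tau T^{-1/2}(d/T)^\beta W$. Let $X\sim\gamma$ and $Y=m_B(X)+\varepsilon$, with independent $\varepsilon\sim N(0,I_d/d)$. For distinct members of the family, $\|B-B'\|_{\rm HS}^2$ lies between $1$ and $4$ times $\tau^2d(d/T)^{2\beta}$. The Kullback–Leibler divergence between the corresponding samples is at most

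$$
2\tau^2n\,d^{2-2\nu}T^{-\alpha}(d/T)^{2\beta}.
$$

This is at most $2\tau^2dT$ whenever $nd^{1-2\nu+2\beta}\le T^{\alpha+2\beta+1}$. In that case, Fano's inequality and (11) bound the risk below by $cd^{1-\alpha}(d/T)^{2\beta}$.

The choice $d=1$, $T=\lceil n^{1/(\alpha+2\beta+1)}\rceil$ gives $cn^{-\theta_1}$. The choice $d=\lceil n^{1/(\alpha+2\nu)}\rceil$, $T=2d$ gives $cn^{-(\alpha-1)/(\alpha+2\nu)}$. This proves (a).

*Proof of (b).* Put $\delta=\zeta a_n$. If $\delta^{2\rho_0}\le n^{-\rho_1}$, use part (a) with the score of $\gamma$. Otherwise $\delta\ge n^{-1/2}$, because $\rho_0\ge\rho_1$, and it suffices to prove the bound $c\delta^{2\rho_0}$. We perturb the predictor law and the regression by the same random signs, a device used by Robins et al. (2009).

*Step 1: Scales.* For a small constant $c_1$, consider either of the choices

$$
d=1,\quad T=\lceil(c_1\delta)^{-2/(\alpha+2\beta)}\rceil;
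\qquad\qquad
d=\lceil(c_1\delta)^{-2/(\alpha+2\nu-1)}\rceil,\quad T=2d .
$$

Both satisfy $d^{1/2-\nu}(d/T)^\beta T^{-\alpha/2}\le c_1\delta$ and $d\le n^{2/(\alpha-1)}$. One of them satisfies $d^{1-\alpha}(d/T)^{2\beta}\gtrsim\delta^{2\rho_0}$, and we use that one.

For $i\in\mathcal D$, write $i'=i+T-d$. Set

$$
t=2^{-\alpha/2}(d/T)^\beta,\qquad Be_i=t(i'/T)^{\alpha/2}e_{i'},\qquad \eta=\zeta/2,\qquad a=\eta^{-1}d^{1/2-\nu}tT^{-\alpha/2}.
$$

Then $\|B\|\le(d/T)^\beta$ and $a\le2c_1a_n$.

Let $k=\lceil C_1\log n\rceil$, where $C_1$ is large and is fixed before $c_1$. Choose a set $\mathcal B$ of $k$ indices in $(k,7k]$ that avoids all the indices $i$ and $i'$. This is possible for either choice of $(d,T)$. Write $z=(\xi_j)_{j\in\mathcal B}$.

*Step 2: The working model.* Let $M=\lfloor e^{k/20}\rfloor$. There are $z_1,\dots,z_M\in\{\pm1\}^k$ with pairwise distances at least $\sqrt k$ and with $M^{-1}\sum_hz_hz_h^{\mathsf T}\le2I$. Indeed, a random choice fails the first property with probability at most $M^2e^{-k/8}$, and the second with probability at most $k^2/M$.

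Define a law $\mu_0$ with three independent groups of coordinates:

- $z=z_H+g/8$, where $H$ is uniform on $\{1,\dots,M\}$ and $g\sim N(0,I_k)$ is independent of $H$;
- the $\xi_{i'}$ are i.i.d. with density proportional to $(1-x^2)^6$ on $[-1,1]$;
- all other coordinates are i.i.d. standard normal.

The scores of these groups are $E(8g\mid z)$, $12\xi_{i'}/(1-\xi_{i'}^2)$ and $\xi_j$. Thus $\mu_0$ satisfies Assumption 1 with an absolute constant. Let $s^0$ be its score.

Take a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[0,1/16]$ and vanishes on $[1/5,\infty)$. The functions $\psi_h(z)=\psi(|z-z_h|^2/k)$ have disjoint supports, and their $p$th derivatives have norm $O(k^{-p/2})$. Call $\{|z-z_h|\le\sqrt k/4\}$ the $h$th core. The vector $z$ lies in core $H$ except with probability at most $e^{-k/2}$. In particular, $E\psi_h^2\le2/M$.

*Step 3: Perturbed predictors.* For signs $\omega=(\omega_{ih})$, define

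$$
\phi_i=\sum_h\omega_{ih}\psi_h,\qquad \frac{d\mu_\omega}{d\mu_0}=\pi_\omega=\prod_{i\in\mathcal D}\{1+\eta\phi_i(z)\xi_{i'}\}.
$$

Under $\mu_\omega$, the law of $z$ is unchanged, and the $\xi_{i'}$ are conditionally independent given $z$.

Call $\omega$ *good* if $M^{-1}\omega\omega^{\mathsf T}\le2I_d$. Uniformly random signs are good except with probability at most $d^2/M=o(1)$. For good $\omega$,

$$
E\Big\{\sum_iv_i\phi_i(z)\Big\}^2\le4|v|^2.\tag{12}
$$

We have $|\xi_{i'}|\le1$, and $E(\xi_{i'}\mid z)$ is a fixed multiple of $\eta\phi_i(z)$. Assumption 1(a) for $\mu_\omega$ now follows from (12).

Applying (1) under $\mu_0$ to $f\pi_\omega$ shows that $\mu_\omega$ has score $s=s^0-\nabla_\xi\log\pi_\omega$. The $i'$ component of $s-s^0$ is $-\eta\phi_i/(1+\eta\phi_i\xi_{i'})$. Given $z$, these components are independent, are bounded by $2\eta$, and have means $-\eta\phi_i$. By (12), their second moment matrix is at most $8\eta^2I$.

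The $z$ component of $s-s^0$ has norm at most $C\eta d$ and vanishes on the cores. Its fourth moment is at most $C\eta^4d^4e^{-k/2}\le\eta^4$. Hence Assumption 1(b) and both conditions defining $\mathcal P(s^0,\zeta)$ hold for good $\omega$.

*Step 4: Responses.* Let $y_i\in\{\pm1\}$, $i\in\mathcal D$, be conditionally independent given $X$. Put

$$
Y=\Big(\big(d^{-\nu}\langle X,e_i\rangle+d^{-1/2}y_i\big)_{i\in\mathcal D},\ k^{-\nu}\Pi_{\mathcal B}X\Big).
$$

The total conditional variance of $Y$ is at most $1$. We compare the laws

$$
\mathbb P_\omega:\ X\sim\mu_\omega,\ E(y_i\mid X)=a\phi_i(z);
\qquad
\mathbb P_*:\ X\sim\mu_0,\ E(y_i\mid X)=a\eta\xi_{i'} .
$$

Under $\mathbb P_*$, the regression is $(m_B,k^{-\nu}\Pi_{\mathcal B})$ by the choice of $a$. Its projection is $P_B+\Pi_{\mathcal B}$.

Under $\mathbb P_\omega$, the nonlinear part of the regression is $a\sum_h\psi_h(z)\,d^{-1/2}\omega_{\cdot h}$, and each $d^{-1/2}\omega_{\cdot h}$ is a unit vector. In the norm that defines $\mathcal M$, its $p$th derivative is at most $Cak^{\nu+p(\alpha-1)/2}$. For small $c_1$, this is at most $1/2$ for all $p\le r$. The linear part maps each $u$ supported on $\mathcal D\cup\mathcal B$ to a vector of norm at least $\|u\|_{-\nu}$. So Assumptions 2 and 3 hold, with projection $\Pi_{\mathcal D}+\Pi_{\mathcal B}$ for every $\omega$.

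Thus $\mathbb P_*$ and all good $\mathbb P_\omega$ belong to $\mathcal P(s^0,\zeta)$. By (11) with $B'=0$, the two projections are separated in loss by at least $cd^{1-\alpha}(d/T)^{2\beta}\gtrsim\delta^{2\rho_0}$.

*Step 5: Indistinguishability.* With respect to $\mu_0$ and uniform signs $y_i$, one observation from $\mathbb P_\omega$ has density

$$
\prod_i\{1+\eta\phi_i(z)\xi_{i'}\}\{1+a\phi_i(z)y_i\}.
$$

Consider the event that the $n$ observed values of $z$ lie in distinct cores. At any sample in this event, the values $\phi_i(z)$ are independent uniform signs when $\omega$ is uniformly random. Averaging over $\omega$ therefore turns each observation's factor into $\prod_i(1+a\eta\xi_{i'}y_i)$. This is exactly its density under $\mathbb P_*$.

Hence the mixture of the laws $\mathbb P_\omega^n$ agrees with $\mathbb P_*^n$ on this event. Their total variation distance is at most $ne^{-k/2}+n^2/M=o(1)$. Restricting the mixture to good $\omega$ adds $o(1)$. Le Cam's method gives the lower bound $c\delta^{2\rho_0}$. ∎

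### A.5. Proof of Theorem 4

*Proof of (a).* By Proposition 2, it suffices to construct $0$-accurate estimates. We use balancing weights, as in Hirshberg and Wager (2021), one coordinate at a time.

Fix $j$ and $\ell$, and put $f(t)=E\{w_\ell(X)Y\mid\xi_j=t\}$. By independence, $f$ is obtained by integrating $w_\ell m$ over the other coordinates. Differentiating under the integral gives $\|f(0)\|+\|f'(0)\|+\sup\|f''\|\lesssim1$. Moreover,

$$
A_\ell e_j=j^{\alpha/2}Ef'(\xi_j)-E(Y\partial_jw_\ell),\qquad E(\|w_\ell Y\|^2\mid\xi_j=t)\lesssim1+t^2.
$$

Let $t_1,\dots,t_n$ be the observed values of $\xi_j$. Let $\mathcal G$ be the set of real $C^2$ functions $g$ with $|g(0)|$, $|g'(0)|$ and $\sup|g''|$ at most $1$. Choose $b\in\mathbb R^n$ to minimize

$$
\Phi(b)=\sup_{g\in\mathcal G}\Big|\frac1n\sum_i\{b_ig(t_i)-g'(t_i)\}\Big|^2+\frac1{n^2}\sum_ib_i^2(1+t_i^2).
$$

Estimate $A_\ell e_j$ by

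$$
j^{\alpha/2}n^{-1}\sum_ib_iw_\ell(X^i)Y^i-E_n(Y\partial_jw_\ell).
$$

The vector $b$ depends only on $t_1,\dots,t_n$. Given these values, the terms $w_\ell(X^i)Y^i$ are independent with means $f(t_i)$. The mean squared error is therefore at most $Cj^\alpha\{E\min\Phi+n^{-1}\}$.

To bound $\min\Phi$, evaluate $\Phi$ at $b_i=s_j(X^i)$. The second term of $\Phi$ then has mean $O(1/n)$. By (1), the first term equals $\sup_{\mathcal G}|Z(g)|^2$, where

$$
Z(g)=(E_n-E)\{s_jg(\xi_j)-g'(\xi_j)\}.
$$

Let $r_u(t)=(t-u)_+$ for $u>0$, and $r_u(t)=(u-t)_+$ for $u<0$. Taylor's formula reads $g(t)=g(0)+g'(0)t+\int g''(u)r_u(t)\,du$. Hence

$$
\sup_{\mathcal G}|Z(g)|\le|Z(1)|+|Z(\mathrm{id})|+\int|Z(r_u)|\,du .
$$

By Hölder's inequality and Assumption 1,

$$
nEZ(r_u)^2\le E\{(1+|s_j\xi_j|)^2\,1(|\xi_j|\ge|u|)\}\lesssim e^{-cu^2}.
$$

Minkowski's inequality now gives $E\min\Phi\lesssim1/n$. The estimates are thus $0$-accurate.

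*Proof of (b).* Let $n'=\lfloor n/2\rfloor$ and $p=\lfloor n/4\rfloor$. Write $\xi=(\xi_1,\dots,\xi_p)^{\mathsf T}$ and $\Theta=\{E(\xi\xi^{\mathsf T})\}^{-1}$. By (2), $\|\Theta\|\le K$. From the first $n'$ observations, form

$$
\hat\Theta=(n'-p-1)\Big(\sum_{i\le n'}\xi^i\xi^{i\mathsf T}\Big)^{-1}.
$$

The inverse Wishart moment formulas (von Rosen (1988)) state that $E\hat\Theta=\Theta$ and

$$
\operatorname{var}(u^{\mathsf T}\hat\Theta v)=\frac{(n'-p+1)(u^{\mathsf T}\Theta v)^2+(n'-p-1)(u^{\mathsf T}\Theta u)(v^{\mathsf T}\Theta v)}{(n'-p)(n'-p-3)}\lesssim\frac{|u|^2|v|^2}{n}.
$$

On the remaining observations, use (5) with $\hat m=0$ and $s^0=\hat\Theta\xi$. Each column of $\hat\Theta$ has bounded mean squared norm. The sampling error therefore has second moment $O(j^\alpha/n)$. The $\ell$th component of the conditional bias is $j^{\alpha/2}$ times

$$
\sum_{i\le p}(\hat\Theta-\Theta)_{ji}E(w_\ell m\,\xi_i)+E\big[w_\ell m\{(\Theta\xi)_j-s_j\}\big].
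$$

By (7), $\sum_i\|E(w_\ell m\,\xi_i)\|^2\lesssim1$. So the first term has second moment $O(1/n)$, and we include it in $R_j$.

Both $(\Theta\xi)_j$ and $s_j$ satisfy (1) for functions of $\Pi_pX$. We may thus replace $m$ by $m-m\circ\Pi_p$ in the second term. By (7), its squared norms sum over $j$ to at most

$$
CE\|m(X)-m(\Pi_pX)\|^2\lesssim n^{1-\alpha-2\nu}.
$$

Apply Proposition 2 with $\delta^2=n^{1-\alpha-2\nu}$. The last claim of (b) follows from $\rho_0\ge\rho_1$. ∎

### A.6. Proof of Theorem 5

We repeat the construction of Section A.4 with $d=1$ and $\mu_0=\gamma$, using different bump functions.

Let $k\to\infty$ with $k\le\min(q_n-1,\sqrt{\log n})$, and put $b=2n^{3/k}$. Choose a smooth $\chi\ge0$, supported in $[-1,1]$ and equal to $1$ on $[-1/4,1/4]$, such that $\sum_{h\in\mathbb Z}\chi^2(\cdot-h)=1$. For independent uniform signs $\omega_h$, define

$$
\phi(z)=\sum_{h\in\mathbb Z^k}\omega_h\prod_{j=1}^k\chi(bz_j-h_j).
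$$

At each $z$, the value $\phi(z)$ has mean $0$ and variance $1$. Its values at points more than $2/b$ apart in the maximum norm involve disjoint sets of signs. At most $2^k$ terms are active at any point. Thus $\phi$ and its first $r$ derivatives are bounded in norm by $L_n=C2^k(kb)^r=n^{o(1)}$.

Put $\bar a=c_1k^{-\nu-r\alpha/2}/L_n=n^{-o(1)}$. For small $c_1$ and any $a\le\bar a$, the first $r$ derivatives of $a\phi$ are at most $1/2$ in the norm that defines $\mathcal M$.

*Proof of (a).* Let $\eta=\zeta/(10L_n\log n)$ and $T=\lceil(\bar a\eta)^{-2/(\alpha+2\beta)}\rceil$. Define $t$, $B$, $a$, $\mathcal B$ and $Y$ as in Section A.4, with these values of $k$, $\eta$ and $T$. Then $a\le\bar a$.

Take a smooth odd function $g$ with $g(x)=x$ for $|x|\le\log n$, and with $|g|\le2\log n$ and $|g'|\le1$. Define two kinds of law:

- Under $\mathbb P_\omega$, the density of $X$ with respect to $\gamma$ is $1+\eta\phi(z)g(\xi_T)$, and the sign $y_1$ has conditional mean $a\phi(z)$.
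- Under $\mathbb P_*$, $X\sim\gamma$ and $y_1$ is a sign with conditional mean $a\eta\xi_T$. If this quantity exceeds $1$ in absolute value, set $y_1=a\eta\xi_T$ instead.

The density under $\mathbb P_\omega$ is within $\zeta/5$ of $1$, and its logarithmic gradient has norm at most $\zeta$. As in Step 4 above, all these laws belong to the stated class, with $q=k+1$. Their projections are separated in loss by $cT^{-2\beta}\ge\zeta^{2\theta_0}n^{-o(1)}$.

Consider the event that all observed $|\xi_T|$ are at most $\log n$, and that the observed values of $z$ are pairwise more than $2/b$ apart in the maximum norm. Under $\mathbb P_*^n$, its complement has probability at most $n^2(2/b)^k+o(1)=o(1)$. On this event, the calculation of Step 5 shows that the mixture and $\mathbb P_*^n$ have the same density. Le Cam's method proves (a).

*Proof of (b).* Take $\eta=0$, $a=\bar a$ and $\mathcal B=\{k+1,\dots,2k\}$. Then $X\sim\gamma$ under all the laws, and the mixture remains within $o(1)$ of $\mathbb P_*^n$ in total variation. It remains to separate the targets, for every $\omega$.

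Each $bz_j$ is within $1/4$ of an integer with probability at least $1/3$. When this holds for all $j$, we have $|\phi|=1$. The two regressions therefore differ by at least $a^23^{-k}=n^{-o(1)}$ in squared $L_2(\gamma)$ norm.

For $j\in\mathcal B$, the $j$th diagonal entries of the two AFDs differ by $a^2E(\partial_j\phi)^2$. Suppose the other $k-1$ rescaled coordinates are within $1/4$ of integers. On each unit interval of the remaining rescaled coordinate, $\phi$ then has the form $\pm\chi(u)\pm\chi(u-1)$, $0\le u\le1$. Its absolute value is $1$ at the endpoints, and is $0$ or $\sqrt2$ at some interior point. Its squared derivative thus has integral at least $(\sqrt2-1)^2$ over the interval.

The rescaled coordinate has density at least $c/b$ on $[-b,b]$, so $E(\partial_j\phi)^2\ge c3^{-k}$. The AFDs thus differ by at least $n^{-o(1)}$ in operator norm. An estimator of either target with error below half the separation would distinguish the mixture from $\mathbb P_*^n$. This proves (b). ∎
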